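# AGGREGATION OF ARBITRARY ESTIMATORS WITH A NEARLY OPTIMAL REMAINDER FOR EVERY FAMILY

Claude

*Autonomous unpublished manuscript*

We consider selection from a family of $N$ arbitrary estimators under $\mathbb L_p$-loss, $1\le p\le\infty$, in Gaussian white noise. The remainder in Goldenshluger's oracle inequality depends on the family, and it was shown to be unimprovable for one specially constructed family. On other families, the known bounds can lose a factor $\sqrt{\ln N}$ in the noise level. We construct a selection rule with $k$ rounds that reduces this loss to $O((\ln N)^{1/(2k)})$, for every family and against every competing estimator. A competitor's leading constant $C$ becomes $(8C+5)^k$. For a suitable $k$ all losses are $\exp\{O(\sqrt{\ln\ln N})\}$. The upper and lower bounds are expressed through one packing characteristic of the family. For every $p\neq2$ we show that the trade-off between them cannot be improved.

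*Key words and phrases.* Aggregation, local packing, lower bound, oracle inequalities, white noise model.

## 1. Introduction

This paper asks how accurately a given family of estimators can be aggregated. We observe

$$Y(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in[0,1]^d, \tag{1}$$

where $f\in\mathbb L_p$ is unknown, $\varepsilon>0$ is known, and $W$ is standard white noise. Let $q$ be the exponent conjugate to $p\in[1,\infty]$. For $\psi\in\mathbb L_2\cap\mathbb L_q$ write $Y(\psi)=\langle\psi,f\rangle+\varepsilon Z(\psi)$, where $Z(\psi)=\int\psi\,dW$. The candidates $\mathcal F=\{f_i,\ i\in I_N\}\subset\mathbb L_p$, with $I_N=\{1,\dots,N\}$ and $N\ge2$, are treated as fixed functions. Put

$$\mathcal R_p[\tilde f;f]=\mathbb E_f\|\tilde f-f\|_p,\qquad \rho(f)=\min_i\|f-f_i\|_p=\|f-f_{i_*}\|_p .$$

An oracle inequality with leading constant $C$ and remainder $R$ is the statement

$$\mathcal R_p[\tilde f;f]\le C\rho(f)+R\qquad\text{for all }f\in\mathbb L_p. \tag{2}$$

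The *optimal remainder* of the family is

$$r^*(C,\varepsilon)=r^*(\mathcal F;C,\varepsilon):=\inf_{\tilde f}\sup_{f\in\mathbb L_p}\{\mathcal R_p[\tilde f;f]-C\rho(f)\}. \tag{3}$$

The infimum is over all estimators. They may be randomized and need not take values in $\mathcal F$.

Goldenshluger (2009, Theorem 1) proved an oracle inequality valid for every $p$. His rule uses a set $\Psi$ of probe functions $\psi_{ij}$ satisfying $|\langle\psi_{ij},f_i-f_j\rangle-\|f_i-f_j\|_p|\le\gamma$. Its risk is at most

$$\Big(2\max_j\|\psi_{i_*j}\|_q+1\Big)\rho(f)+2\varkappa\varepsilon\max_j\|\psi_{i_*j}\|_2+\gamma+\Big[\|f\|_p+\max_i\|f_i\|_p\Big]\delta, \tag{4}$$

where $\varkappa$ is the $(1-\delta)$-quantile of $\max_{\psi\in\Psi}|Z(\psi)|/\|\psi\|_2$. For $p>2$ he also exhibited one family on which the dependence of the remainder on $\mathcal F$ cannot be removed. This leaves open the size of (3) for a given family, and how to attain it.

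The closest later work is that of Juditsky and Nemirovski (2021). They aggregate in a general seminorm by pairwise tests of convex hypotheses, and their procedures are nearly optimal up to a factor of order $\ln N$ in the sample size. In model (1) this is a factor $\sqrt{\ln N}$ in the noise level. It is a power of $1/\varepsilon$ when $\mathcal F$ is a net in a nonparametric class. When the loss is the Euclidean or Hellinger distance, $\ln N$ can be replaced by a local entropy; see Le Cam (1973), Birgé (1983, 2006) and Neykov (2023). Those arguments use the fact that the loss also measures the difficulty of testing, which fails for $p\ne2$.

Another line of work concerns the worst family of a given cardinality. Tsybakov (2003) found the optimal rates for $p=2$. For densities under total variation loss, the factor 3 of Yatracos (1985) and Devroye and Lugosi (2001) was lowered to 2, for estimators outside the family, by Bousquet, Kane and Moran (2019). Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) attain the factor 2 with the optimal worst-case sample size. These results do not describe the remainder of an individual family.

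We introduce a packing characteristic $\Gamma_a(\sigma)$ of the family, and prove that for every $\mathcal F$, every $p$, all $C,a\ge1$ and every integer $k\ge1$,

$$r^*(C,\varepsilon)\ge\tfrac1{16}\Gamma_{4C+2}(\varepsilon),\qquad r^*\big((2a+1)^k,\varepsilon\big)\le(2a+1)^k\,\Gamma_a(\lambda_k\varepsilon), \tag{5}$$

where

$$\lambda_k=\sqrt{8k}\,(\log_2N)^{1/(2k)}.$$

The upper bound is attained by an explicit selection rule with $k$ rounds. No convexity, smoothness or boundedness is assumed. The case $k=1$ has the same loss as the earlier results. Two rounds reduce the loss to $(\ln N)^{1/4}$, and more rounds reduce it to $(\ln N)^{o(1)}$.

The leading constant in (5) grows with $k$. For $p\ne2$ this trade-off is intrinsic: there are pairs of families whose distances agree within a factor of two, and whose optimal oracle inequalities are essentially as far apart as (5) allows.

Section 2 describes the rules, and Section 3 states the main results. Section 4 derives optimal rates for bounded candidates and exact rate exponents for infinite families. Section 5 contains the proofs.

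## 2. Aggregation scheme

### 2.1. Probe functions

For $g\in\mathbb L_p$ and $\tau\ge0$ define

$$d_\tau(g)=\inf\{\|g-v\|_p:\ v\in\mathbb L_2\cap\mathbb L_p,\ \|v\|_2\le\tau\},\qquad Q_\tau(g)=\|g\|_p-d_\tau(g). \tag{6}$$

Thus $d_\tau(g)$ is the size of $g$ after a part of $\mathbb L_2$-norm at most $\tau$ has been removed. It is the $E$-functional of interpolation theory [Bergh and Löfström (1976), Chapter 7]. It is nonincreasing in $\tau$, and $d_0(g)=\|g\|_p$. We use its standard dual form.

**Lemma 1.** *For $\tau>0$,*

$$d_\tau(g)=\max\{\langle\psi,g\rangle-\tau\|\psi\|_2:\ \psi\in\mathbb L_2,\ \|\psi\|_q\le1\}. \tag{7}$$

Our probes are the maximizers in (7). Choosing linear statistics by such a convex program follows Donoho (1994) and Goldenshluger, Juditsky and Nemirovski (2015).

### 2.2. One round

A round takes a list $S\subset I_N$, an observation $Y$ and thresholds $\tau_{il}=\tau_{li}>0$. Let $\psi_{il}=-\psi_{li}$ attain (7) for $g=f_i-f_l$ and $\tau=\tau_{il}$. The *winner* $\hat\jmath$ is defined by

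$$T_{il}=\langle\psi_{il},f_i\rangle-Y(\psi_{il})-\tfrac12\tau_{il}\|\psi_{il}\|_2,\qquad \hat\jmath=\arg\min_{i\in S}\ \max_{l\in S\setminus\{i\}}T_{il}. \tag{8}$$

Ties are broken by index, and a list with one member is won by that member. This is a variant of Goldenshluger's rule. As in Mahalanabis and Štefankovič (2008), each candidate is judged only by the probes that involve it.

### 2.3. Several rounds

Fix an integer $k\ge1$ and numbers $a\ge1$, $r>0$. Define $N=n_0\ge n_1\ge\dots\ge n_k=2$ and thresholds $\tau_t(\cdot)$, $t=1,\dots,k$, by

$$\log_2n_t=(\log_2N)^{1-t/k},\qquad \tau_t(D)=\varepsilon\sqrt{8k\ln\big(n_{t-1}\max\{D/r,1\}\big)}. \tag{9}$$

For every $t\in\{1,\dots,k\}$ and $j\in I_N$ we prepare a list $S_t(j)$. Put

$$b_i=d_{\tau_t(\|f_i-f_j\|_p)}(f_i-f_j),\qquad i\in I_N.$$

Scan the indices in nondecreasing order of $b_i$, starting with $j$. Retain $i$ if $\|f_i-f_l\|_p>ab_i+r$ for every $l$ retained earlier. This is the greedy selection of the Vitali covering lemma. The retained indices form $S_t(j)$, and by construction

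$$\min_{l\in S_t(j)}\|f_i-f_l\|_p\le ab_i+r\qquad\text{for all }i\in I_N. \tag{10}$$

The list therefore approximates well the candidates that are hard to distinguish from $f_j$, and the others only coarsely.

Call $r$ *admissible* if $|S_t(j)|<n_t$ for all $t$ and $j$. In that case $S_k(j)=\{j\}$.

Next we clone the observation, as in Nemirovski (2000). Let $W_1,\dots,W_k$ be independent auxiliary white noises with average $\bar W$, and put $Y^{(t)}=Y+\varepsilon\sqrt k\,(W_t-\bar W)$. Computing covariances shows that $Y^{(1)},\dots,Y^{(k)}$ are independent observations of $f$ at noise level $\varepsilon\sqrt k$.

Round $t$ uses $Y^{(t)}$ and the thresholds $\tau_{il}=\tau_t(\|f_i-f_l\|_p)$. Its list is $I_N$ if $t=1$, and $S_{t-1}(j_{t-1})$ otherwise, where $j_t$ denotes the winner of round $t$. The selected estimator is

$$\hat f^{(k)}=f_{j_k}.$$

## 3. Main results

### 3.1. Oracle inequalities

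We first record what one round gives.

**Theorem 1.** *Let $\delta\in(0,1]$. Let $\hat f=f_{\hat\jmath}$ be given by (8) with $S=I_N$ and all thresholds equal to $\tau=\varepsilon\sqrt{8\ln(N/\delta)}$. Put $g_l=f_{i_*}-f_l$. Then, for all $a\ge1$ simultaneously,*

$$\mathcal R_p[\hat f;f]\le(2a+1)\rho(f)+\max_{l\in I_N}\big[\|g_l\|_p-a\,d_\tau(g_l)\big]+\frac{a\delta}2\max_{l\in I_N}Q_\tau(g_l). \tag{11}$$

*In particular, for $\delta=1$,*

$$\mathcal R_p[\hat f;f]\le3\rho(f)+\tfrac32\max_lQ_\tau(g_l). \tag{12}$$

**Remark 1.** Let $\Psi$ be any probe set allowed in (4), with $\max_j\|\psi_{i_*j}\|_q\le a$. By (7), the middle term of (11) is at most $\gamma+\tau\max_j\|\psi_{i_*j}\|_2$. So one rule gives the main terms of (4) for all such $\Psi$ at once, with $\varkappa$ replaced by its union bound. For $p\le2$ we have $Q_\tau\le\tau$, and the remainder in (12) is at most $3\varepsilon\sqrt{2\ln N}$. Theorem 1 is close to the seminorm bound of Juditsky and Nemirovski (2021, Section 4.2). The new results are those for several rounds.

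**Definition 1.** Let $a\ge1$ and $\sigma,r>0$. A set $S$ of $m\ge2$ indices is an *$(a,\sigma,r)$-cluster* with center $j\in S$ if

$$\|f_i-f_l\|_p>a\max\{b_i,b_l\}+r\qquad\text{for all distinct }i,l\in S, \tag{13}$$

where

$$b_i=d_{\tau_i}(f_i-f_j),\qquad \tau_i=\sigma\sqrt{\ln_+\big(m\|f_i-f_j\|_p/r\big)},$$

and $\ln_+x=\ln\max\{x,1\}$. Let $\Gamma_a(\sigma)=\Gamma_a(\mathcal F;\sigma)$ be the supremum of the $r$ for which such a cluster exists, with $\sup\emptyset=0$.

The members of a cluster can be moved close to $f_j$ in $\mathbb L_2$, by perturbations that are small in $\mathbb L_p$ compared with their mutual distances. The quantity $\Gamma_a(\mathcal F;\sigma)$ is nonincreasing in $a$, and nondecreasing in $\sigma$ and in $\mathcal F$.

**Theorem 2.** *Let $p\in[1,\infty]$, $a\ge1$ and $k\ge1$. Every $r>\Gamma_a(\lambda_k\varepsilon)$ is admissible. For every admissible $r$,*

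$$\mathcal R_p[\hat f^{(k)};f]\le(2a+1)^k\,[\rho(f)+r]\qquad\text{for all }f\in\mathbb L_p. \tag{14}$$

**Remark 2.** There is no need to compute $\Gamma_a$. Admissibility is decided without the data, by $O(kN^2)$ convex problems (7) and $kN$ scans. The $\mathbb L_p$-diameter of $\mathcal F$ is admissible. Start there and halve $r$ until the next value is inadmissible or $r$ falls below a prescribed $r_0>0$. The result is an admissible $r\le\max\{2\Gamma_a(\lambda_k\varepsilon),r_0\}$.

**Remark 3.** One can keep a bound with leading constant 3 together with (14). In the setting of Theorem 1 let $Q=\max_{i,l}Q_\tau(f_i-f_l)$. Select $\hat f^{(k)}$ if $\|\hat f^{(k)}-\hat f\|_p\le2Q$, and $\hat f$ otherwise. We show in Section 5.1 that this rule has risk at most

$$\min\big\{3\rho(f)+4Q,\ \ \mathcal R_p[\hat f^{(k)};f]+6\rho(f)+\delta Q\big\}.$$

The gain from a second round cannot be obtained from (4) by a better choice of probes.

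**Example 1.** Let $N=2n$ with $n\ge16$. Let $\varphi_1,\dots,\varphi_n,\chi_1,\dots,\chi_n$ be positive multiples of indicators of disjoint sets of measure $1/N$. Give each of them $\mathbb L_2$-norm $w=\varepsilon\sqrt{\ln(n/4)}$, and let $s$ be their common $\mathbb L_p$-norm. Take $\mathcal F=\{M\varphi_i,\ M\varphi_i+\chi_i:\ i\le n\}$ with $M$ large.

For every $\Psi$ and $\delta$, the remainder in (4) is at least $s/4$ for some $f\in\mathcal F$, whatever the leading constant. Theorem 2 with $a=k=2$ gives leading constant 25 and remainder $O(se^{-c\sqrt{\ln N}})$, where $c>0$ is absolute. Both claims are proved in Section 5.6.

### 3.2. Lower bound

The same characteristic bounds the optimal remainder of every family from below.

**Theorem 3.** *For every $p\in[1,\infty]$, every family $\mathcal F$, and all $C\ge1$, $\varepsilon>0$,*

$$r^*(\mathcal F;C,\varepsilon)\ge\tfrac1{16}\,\Gamma_{4C+2}(\mathcal F;\varepsilon).$$

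Theorems 2 and 3 give (5), and also the following comparison with an arbitrary competitor.

**Corollary 1.** *Suppose that some estimator satisfies (2) for the family $\mathcal F$ at noise level $\lambda_k\varepsilon$, with $C\ge1$ and $R>0$. Then, at noise level $\varepsilon$, the rule $\hat f^{(k)}$ with $a=4C+2$ and $r=17R$ satisfies*

$$\mathcal R_p[\hat f^{(k)};f]\le(8C+5)^k\,[\rho(f)+17R]\qquad\text{for all }f\in\mathbb L_p.$$

*For fixed $C$, $N\ge16$ and $k=\lceil\sqrt{\ln\ln N}\rceil$, both $\lambda_k$ and $(8C+5)^k$ are $\exp\{O(\sqrt{\ln\ln N})\}$.*

### 3.3. Sharpness of the trade-off

The characteristic $\Gamma_a$ depends only on the numbers $d_\tau(f_i-f_j)$. These include the $\mathbb L_p$-distances and determine the $\mathbb L_2$-distances. The next theorem limits the accuracy of any description of $r^*$ that uses these numbers only up to constant factors.

**Theorem 4.** *Let $p\in[1,\infty]$, $p\ne2$. Let $k\ge1$ be an integer, and let $B\ge2$, $\lambda\ge1$, $\eta\in(0,1/2]$ and $\varepsilon>0$. There exist $s>0$ and two families $\mathcal F=\{f_i\}$, $\mathcal F'=\{f_i'\}$ of the same cardinality $N$, with*

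$$\lambda^2\le\ln N\le(9\lambda)^{2k}\ln(2/\eta),$$

*such that for all $i,j$ and $\tau\ge0$,*

$$d_\tau(f_i-f_j)\le d_\tau(f_i'-f_j'),\qquad d_{2\tau}(f_i'-f_j')\le2\,d_\tau(f_i-f_j), \tag{15}$$

*while*

$$r^*(\mathcal F';24B+1,\lambda\varepsilon)\le6\eta s,\qquad r^*(\mathcal F;B^{k+1}/8,\varepsilon)\ge s/8. \tag{16}$$

For $\Gamma_a$ itself this has the following consequences.

**Corollary 2.** *Let $p\neq2$ and $\varepsilon>0$.*

(i) *Let $B\ge2$, $a=192B+12$ and $A\ge1$. Suppose that $r^*(\mathcal F;B^{k+1}/8,\varepsilon)\le A\,\Gamma_a(\mathcal F;\mu_N\varepsilon)$ for all $N$ and all families of cardinality $N$. Then*

$$\limsup_{N\to\infty}\ \mu_N(\ln N)^{-1/(2k)}>0 .$$

(ii) *Suppose that $r^*(\mathcal F;A_N,\varepsilon)\le A_N\Gamma_{396}(\mathcal F;A_N\varepsilon)$ for all $N$ and all families of cardinality $N$. Then $A_N\ge\exp\{c\sqrt{\ln\ln N}\}$ for infinitely many $N$, where $c>0$ is absolute.*

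For large $B$ we have $(2a+1)^k\le B^{k+1}/8$. Thus the exponent $1/(2k)$ in Theorem 2 cannot be lowered by any estimator, even if the leading constant may grow to a small multiple of $a^{k+1}$. Theorem 4 does not exclude a sharper description of $r^*$ that uses finer information about the family.

### 3.4. The $\mathbb L_2$-risk

The restriction $p\ne2$ in Theorem 4 is necessary. For $p=2$ the classical argument of Le Cam and Birgé matches Theorem 3 up to absolute constants.

**Theorem 5.** *If $p=2$, then $r^*(5,\varepsilon)\le6\,\Gamma_a(10\varepsilon)$ for every family and every $a\ge1$.*

## 4. Miscellaneous extensions

### 4.1. Optimal rates of aggregation

Let $K\subset\mathbb L_p$ be convex and solid. Solid means that $g\in K$ and $|h|\le|g|$ imply $h\in K$. Put

$$\omega(\tau)=\sup\{\|v\|_p:\ v\in K,\ \|v\|_2\le\tau\}.$$

**Theorem 6.** *For all $p\in[1,\infty]$, $C\ge3$ and $N\ge2$,*

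$$\tfrac1{32}\,\omega(\varepsilon\sqrt{\ln N})\le\sup_{\mathcal F\subset K,\ |\mathcal F|\le N}r^*(\mathcal F;C,\varepsilon)\le5\,\omega(\varepsilon\sqrt{\ln N}).$$

*The upper bound is attained by the rule of (12), which does not depend on $K$.*

For $p\ge2$ and $K=\{\|g\|_\infty\le L\}$, the optimal rate is therefore

$$\min\{L,\ L^{1-2/p}(\varepsilon^2\ln N)^{1/p}\}.$$

Goldenshluger (2009, Section 3.2) observed that the remainder can be as large as $\varepsilon^{2/p}(\ln N)^{1/p}$. For uniformly bounded candidates it need never be of larger order.

### 4.2. Infinite families

Formula (3), Definition 1 and Theorem 3 apply to infinite families, with $\rho(f)$ defined as an infimum. Since the loss in Theorem 2 can be made smaller than any power of $\ln N$, we obtain exact rate exponents.

**Corollary 3.** *Let $\mathcal F\subset\mathbb L_p$ be any set whose metric entropy at radius $u$ is $O(u^{-\beta})$ as $u\to0$, for some $\beta>0$. Then, with both orders taken as $\varepsilon\to0$,*

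$$\sup\{\alpha\ge0:\ r^*(C,\varepsilon)=O(\varepsilon^\alpha)\text{ for some }C\}=\sup\{\alpha\ge0:\ \Gamma_a(\varepsilon)=O(\varepsilon^\alpha)\text{ for some }a\}.$$

### 4.3. Normal means model

Suppose that $Y\sim\mathcal N_n(\mu,\varepsilon^2\Sigma)$ with $\Sigma$ known and positive definite, and that the loss is an arbitrary norm on $\mathbb R^n$. Replace $\|v\|_2$ by $(v^T\Sigma^{-1}v)^{1/2}$ for signals, $\|\psi\|_2$ by $(\psi^T\Sigma\psi)^{1/2}$ for probes, and $\|\cdot\|_q$ by the dual norm. Theorems 1–3 and Corollary 1 then hold with the same proofs and constants.

## 5. Proofs

We write $\|\cdot\|$ for $\|\cdot\|_p$. For $x\in\mathbb L_p$ and $v\in\mathbb L_2\cap\mathbb L_p$, let $L_v=d\mathbb P_{x+v}/d\mathbb P_x$. The Cameron–Martin formula gives

$$\mathbb E_x[L_vL_{v'}]=\exp\{\langle v,v'\rangle/\varepsilon^2\}. \tag{17}$$

### 5.1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If $\|\psi\|_q\le1$ and $\|v\|_2\le\tau$, then $\langle\psi,g\rangle\le\|g-v\|+\tau\|\psi\|_2$. Hence every value on the right of (7) is at most $b:=d_\tau(g)$. If $b=0$, take $\psi=0$. Assume $b>0$.

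For $p<2$, the open ball $\{u:\|u-g\|<b\}$ of $\mathbb L_p$ is disjoint from the convex set $\{\|v\|_2\le\tau\}$.

For $p\ge2$, the open ball $\{\|v\|_2<\tau\}$ of $\mathbb L_2$ is disjoint from the convex set $\{u:\|u-g\|\le b\}$. Indeed, moving a common point slightly towards $g$ would contradict the definition of $b$.

In both cases the Hahn–Banach theorem gives a nonzero $\psi\in\mathbb L_2\cap\mathbb L_q$ with $\langle\psi,g\rangle-b\|\psi\|_q\ge\tau\|\psi\|_2$. Divide by $\|\psi\|_q$. ∎

**Lemma 2.** *Run the round (8) at noise level $\sigma$, with all $\tau_{il}\ge2\sigma$. For each fixed $i\in S$ there is a random variable $X\ge0$ such that*

$$d_{\tau_{i\hat\jmath}}(f_i-f_{\hat\jmath})\le2\|f-f_i\|+X,\qquad \mathbb EX\le\frac12\sum_{l\in S\setminus\{i\}}Q_{\tau_{il}}(f_i-f_l)\,e^{-\tau_{il}^2/(8\sigma^2)}.$$

*The left side of the first inequality is understood as zero when $\hat\jmath=i$.*

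**Proof.** Put $Q_l=Q_{\tau_{il}}(f_i-f_l)$ and $x_l=\tau_{il}/(2\sigma)\ge1$. Since $\psi_{il}$ attains (7),

$$\tau_{il}\|\psi_{il}\|_2=\langle\psi_{il},f_i-f_l\rangle-d_{\tau_{il}}(f_i-f_l)\le Q_l .$$

Write $-Z(\psi_{il})=\|\psi_{il}\|_2\,\xi_l$ with $\xi_l$ standard normal. Then

$$T_{il}=\langle\psi_{il},f_i-f\rangle+\sigma\|\psi_{il}\|_2(\xi_l-x_l)\le\|f-f_i\|+\tfrac12Q_l(\xi_l-x_l)_+ .$$

We also have $T_{il}+T_{li}=d_{\tau_{il}}(f_i-f_l)$. If $\hat\jmath\ne i$, the definition of the winner gives

$$d_{\tau_{i\hat\jmath}}(f_i-f_{\hat\jmath})\le\max_lT_{il}+\max_lT_{\hat\jmath l}\le2\max_lT_{il}.$$

Take $X=\sum_lQ_l(\xi_l-x_l)_+$, and use $\mathbb E(\xi-x)_+\le(2\pi)^{-1/2}e^{-x^2/2}$ for $x\ge0$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\sigma=\varepsilon$ and $i=i_*$. Since $e^{-\tau^2/(8\varepsilon^2)}=\delta/N$, we get $\mathbb EX\le\frac\delta2\max_lQ_\tau(g_l)$. Moreover,

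$$\|\hat f-f\|\le\rho(f)+\|g_{\hat\jmath}\|\le\rho(f)+a\,[2\rho(f)+X]+\max_l\big[\|g_l\|-a\,d_\tau(g_l)\big]. \tag{18}$$

Taking expectations proves (11). The choice $a=\delta=1$ gives (12). ∎

**Proof of Remark 3.** Let $e=\|\hat f-f\|$ and $e'=\|\hat f^{(k)}-f\|$. By (18) with $a=1$, we have $e\le3\rho(f)+Q+X$ and $\mathbb EX\le\delta Q/2$. The combined rule always has loss at most $e+2Q$, which gives the first bound.

If $\|\hat f^{(k)}-\hat f\|>2Q$, then $2Q<e+e'$, so $Q<e'+3\rho(f)+X$. Therefore $e\le e'+6\rho(f)+2X$. In the opposite case the loss is $e'$. This gives the second bound. ∎

### 5.2. Proof of Theorem 2

(1) *Admissibility.* Suppose that $m:=|S_t(j)|\ge n_t$ for some $t$ and $j$. Then $m\ge2$. For $i\in S_t(j)\setminus\{j\}$ put $D_i=\|f_i-f_j\|$. Since $j$ is retained first, $D_i>r$. By (9), $\ln n_{t-1}=(\log_2N)^{1/k}\ln n_t$, and so

$$\tau_t(D_i)^2=8k\varepsilon^2\big[\ln n_{t-1}+\ln(D_i/r)\big]\le\lambda_k^2\varepsilon^2\ln(mD_i/r).$$

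Hence the numbers $b_i$ of Definition 1, with $\sigma=\lambda_k\varepsilon$, do not exceed those used to build the list.

The scan proceeds in nondecreasing order of the latter numbers. So any two retained indices satisfy (13) with the numbers used in the scan, and therefore also with those of Definition 1. Thus $S_t(j)$ is an $(a,\lambda_k\varepsilon,r)$-cluster, and $r\le\Gamma_a(\lambda_k\varepsilon)$. This proves the first assertion.

(2) *The risk.* Let $r$ be admissible. Put $\rho_0=\rho(f)$ and $\rho_t=\min_{l\in S_t(j_t)}\|f-f_l\|$. Since $S_k(j)=\{j\}$, we have $\rho_k=\|\hat f^{(k)}-f\|$.

Condition on $Y^{(1)},\dots,Y^{(t-1)}$, and let $\mathbb E_{t-1}$ denote the conditional expectation. The list of round $t$ is then fixed and has at most $n_{t-1}$ members. Let $i$ be a member closest to $f$, so that $\|f-f_i\|=\rho_{t-1}$.

Apply Lemma 2 to $Y^{(t)}$ with $\sigma=\varepsilon\sqrt k$. Its condition holds because $8\ln2>4$. A member at distance $D$ from $f_i$ contributes to the sum in the lemma at most

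$$\frac{D}{n_{t-1}\max\{D/r,1\}}\le\frac r{n_{t-1}} .$$

Hence the number $b_i$ used in the construction of $S_t(j_t)$ satisfies $\mathbb E_{t-1}b_i\le2\rho_{t-1}+r/2$. By (10), $\rho_t\le\rho_{t-1}+ab_i+r$. Since $a/2+1\le2a$,

$$\mathbb E_{t-1}\rho_t+r\le(2a+1)(\rho_{t-1}+r).$$

Iterating over $t=1,\dots,k$ gives (14). ∎

### 5.3. Proof of Theorem 3

The argument extends to many points the change of measure behind the constrained risk inequality of Brown and Low (1996).

Let $a=4C+2$, and let $S$ be an $(a,\varepsilon,r)$-cluster with center $j$ and $m$ members. Choose $v_j=0$, and for $i\ne j$ choose $v_i\in\mathbb L_2\cap\mathbb L_p$ with $\|v_i\|_2\le\tau_i$. Since the inequalities (13) are strict, we can do this so that they still hold with $b_i$ replaced by $\beta_i:=\|f_i-f_j-v_i\|$. Put $x_i=f_j+v_i$. Then $\rho(x_i)\le\|x_i-f_i\|=\beta_i$.

Suppose that $\tilde f$ satisfies (2) with some $0<R<r/16$. By Markov's inequality, the event

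$$A_i=\{\|\tilde f-x_i\|\le2(C\beta_i+R)\}$$

satisfies $\mathbb P_{x_i}(A_i)\ge1/2$. On $A_i$,

$$\|\tilde f-f_i\|\le(2C+1)\beta_i+2R\le\tfrac12(a\beta_i+r)<\tfrac12\min_{l\in S\setminus\{i\}}\|f_i-f_l\| .$$

The events $A_i$, $i\in S$, are therefore disjoint. For $i\ne j$ we also get $\|\tilde f-f_j\|\ge D_i/2$ on $A_i$, where $D_i=\|f_i-f_j\|>r$. By the Cauchy–Schwarz inequality and (17),

$$\tfrac14\le\mathbb P_{x_i}(A_i)^2\le\mathbb P_{f_j}(A_i)\,e^{\tau_i^2/\varepsilon^2}=\mathbb P_{f_j}(A_i)\,\frac{mD_i}r .$$

Since $\rho(f_j)=0$, it follows that

$$R\ge\mathcal R_p[\tilde f;f_j]\ge\sum_{i\in S\setminus\{j\}}\frac{D_i}2\cdot\frac r{4mD_i}=\frac{(m-1)r}{8m}\ge\frac r{16}.$$

This is a contradiction. Hence $r^*(C,\varepsilon)\ge r/16$, and we take the supremum over $r$. ∎

### 5.4. Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** (1) *Construction.* Consider two rooted trees with levels $0,\dots,k$. Level 0 consists of the two roots. Each node of level $l-1$ has $m_l$ children, so level $l$ has $N_l=2m_1\cdots m_l$ nodes. Put $w_0=\varepsilon/4$, and define recursively

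$$w_{l+1}=8\lambda\varepsilon\sqrt{\ln(N_l/\eta)}\quad(0\le l\le k),\qquad m_l=\lceil16\,e^{w_l^2/\varepsilon^2}\rceil\quad(1\le l\le k).$$

The numbers $H_l=\ln(N_l/\eta)\ge\ln4$ satisfy

$$H_{l+1}\le H_l+\ln17+64\lambda^2H_l\le(9\lambda)^2H_l .$$

Also $\ln m_1\ge\lambda^2$. So the number of leaves $N=N_k$ obeys the stated bounds.

Put $s_l=sB^{-l}$ for $0\le l\le k+1$. A *bump of type $l$* is a positive multiple of an indicator, with $\mathbb L_p$-norm $s_l$ and $\mathbb L_2$-norm $w_l$. Its support has measure $h_l$ determined by $h_l^{1/2-1/p}=w_l/s_l$. All the $h_l$ tend to zero as $s\to\infty$ if $p>2$, and as $s\to0$ if $p<2$. The trees do not depend on $s$.

We can therefore fix $s$ and attach to each node $u$ of level $l$ a bump $\varphi_u$ of type $l$ and a bump $\varphi'_u$ of type $l+1$, all with disjoint supports. For a leaf $i$, let $P(i)$ be the path from its root to $i$. Define

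$$x_i=\sum_{u\in P(i)}\varphi_u,\qquad f_i=x_i+\varphi_i',\qquad f_i'=x_i+\sum_{u\in P(i)}\varphi_u' .$$

(2) *Proof of (15).* Let the paths of $i\neq j$ first differ at level $l$. Put $g=f_i-f_j$ and $g'=f_i'-f_j'$. The function $g$ consists of one positive and one negative bump of each type $l,\dots,k+1$. The function $g'-g$ consists of one positive and one negative bump of each type $l+1,\dots,k$, on other supports.

Since $g$ is the restriction of $g'$ to a set, restricting $v$ in (6) to the same set gives $d_\tau(g)\le d_\tau(g')$.

For a signed sum of bumps, $v$ in (6) may be taken constant on each support and zero elsewhere, because averaging and restriction contract both norms. So $d_\tau$ depends only on the types of the bumps, and it does not increase when bumps are removed. Hence $d_\tau(g'-g)\le d_\tau(g)$, and

$$d_{2\tau}(g')\le d_\tau(g)+d_\tau(g'-g)\le2d_\tau(g).$$

For later use, note that $B\ge2$ gives

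$$\|g'\|\le2s_l+4\sum_{t>l}s_t\le6s_l. \tag{19}$$

(3) *The family $\mathcal F'$ at noise level $\lambda\varepsilon$.* For a node $u$ of level $l$ let $V_u=Y(\varphi_u')/w_{l+1}^2$. Choose the root with the larger $V_u$, and then repeatedly the child with the largest $V_u$. Select the member of $\mathcal F'$ at the leaf reached.

Let $f'_i$ be a member closest to $f$, at distance $\rho$. Since $\|\varphi_u'\|_q=w_{l+1}^2/s_{l+1}$,

$$\big|\mathbb EV_u-\mathbf 1\{u\in P(i)\}\big|\le\rho/s_{l+1}.$$

The probability that $|V_u-\mathbb EV_u|\ge1/4$ for some node is at most

$$\sum_{l=0}^kN_l\exp\Big\{-\frac{w_{l+1}^2}{32\lambda^2\varepsilon^2}\Big\}=\sum_{l=0}^k\frac{\eta^2}{N_l}\le\eta .$$

Outside this event, the descent can first leave $P(i)$ at level $l$ only if $\rho>s_{l+1}/4$. By (19), the selected function is then within $6s_l\le24B\rho$ of $f_i'$. On the exceptional event it is within $6s$ of $f_i'$. The risk is therefore at most $(24B+1)\rho+6\eta s$.

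(4) *The family $\mathcal F$ at noise level $\varepsilon$.* Let $\mathbb P_+$ and $\mathbb P_-$ be the averages of $\mathbb P_{x_i}$ over the leaves of the first and second tree. We compare each with the pure noise law $\mathbb P_0$ by the second moment method [Ingster and Suslina (2003)].

Two independent uniform leaves $i,i'$ of one tree share their ancestor at level $l$ with probability $(m_1\cdots m_l)^{-1}$. If $l$ is their last common level, then $\langle x_i,x_{i'}\rangle=\sum_{t\le l}w_t^2$. By (17),

$$\mathbb E_0\Big(\frac{d\mathbb P_\pm}{d\mathbb P_0}\Big)^2\le e^{w_0^2/\varepsilon^2}\sum_{l=0}^k\prod_{t=1}^l\frac{e^{w_t^2/\varepsilon^2}}{m_t}\le\frac{16}{15}\,e^{1/16}<\frac54 .$$

So each of $\mathbb P_\pm$ is within $1/4$ of $\mathbb P_0$ in total variation, and they are within $1/2$ of each other.

For any estimator $\tilde f$, let $\Delta_+$ and $\Delta_-$ be its $\mathbb L_p$-distances to the sets $\{x_i\}$ of the two trees. These sets are at distance at least $s$, so $\Delta_++\Delta_-\ge s$. Therefore

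$$\max_i\mathcal R_p[\tilde f;x_i]\ge\tfrac12(\mathbb E_+\Delta_++\mathbb E_-\Delta_-)\ge\frac s2\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac s4 .$$

On the other hand, $\rho(x_i)\le\|\varphi_i'\|=sB^{-k-1}$. Subtracting $(B^{k+1}/8)\rho(x_i)\le s/8$ completes the proof of (16). ∎

**Proof of Corollary 2.** By (15), distances in $\mathcal F'$ are at least those in $\mathcal F$, and every $(a,\sigma,r)$-cluster of $\mathcal F$ is an $(a/2,2\sigma,r)$-cluster of $\mathcal F'$. For $a=192B+12$ we have $a/2=4(24B+1)+2$. Theorem 3 and (16) then give

$$\Gamma_a(\mathcal F;\lambda\varepsilon/2)\le\Gamma_{a/2}(\mathcal F';\lambda\varepsilon)\le96\eta s. \tag{20}$$

For (i), take $\eta=1/(1000A)$. If $\mu_N\le\lambda/2$, the assumed inequality and (20) contradict (16). Hence

$$\mu_N>\frac\lambda2\ge\frac1{18}\Big(\frac{\ln N}{\ln(2/\eta)}\Big)^{1/(2k)}.$$

Let $\lambda\to\infty$, so that $N\to\infty$.

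For (ii), take $B=2$, $\lambda=2^k$ and $\eta=2^{-k}$. Then $a=396$ and $\ln\ln N=O(k^2)$. By (16) and (20), $A_N\le2^{k-10}$ is impossible. Let $k\to\infty$. ∎

### 5.5. Proof of Theorem 5

Put $\sigma=10\varepsilon$ and fix $r>\Gamma_a(\sigma)$. Take a maximal subfamily with pairwise distances greater than $r$. Select from it by least squares, that is, minimize $\|f_i\|_2^2-2Y(f_i)$.

Relabel the subfamily so that $f_1$ is closest to $f$, at distance $\rho'\le\rho(f)+r$, and so that $D_m=\|f_m-f_1\|_2$ is nondecreasing in $m$. For $p=2$ we have $d_\tau(g)=(\|g\|_2-\tau)_+$. For $m\ge2$, neither $\{1,\dots,m\}$ nor $\{1,m\}$ is an $(a,\sigma,r)$-cluster with center 1, so in each of them some $b_i$ is positive. This gives

$$D_m^2>\sigma^2\ln m,\qquad D_m^2>\sigma^2\ln(2D_m/r).$$

If $D_m\ge4\rho'$, then $f_m$ can be selected only if $2\varepsilon Z(f_m-f_1)\ge D_m^2-2D_m\rho'\ge D_m^2/2$. This event has probability at most

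$$e^{-D_m^2/(32\varepsilon^2)}\le e^{-3D_m^2/\sigma^2}\le\frac r{2m^2D_m}.$$

The risk is therefore at most $5\rho'+\sum_{m\ge2}r/(2m^2)\le5\rho(f)+6r$. ∎

### 5.6. Proof of the claims in Example 1

By (17), the $\chi^2$-divergence of $n^{-1}\sum_i\mathbb P_{\chi_i}$ from $\mathbb P_0$ equals $(e^{w^2/\varepsilon^2}-1)/n\le1/4$. So every test of $f=0$ against $f\in\{\chi_1,\dots,\chi_n\}$ has maximal error probabilities summing to at least $3/4$.

Suppose that the remainder in (4) is less than $s/4$ for all $f\in\mathcal F$. Let $\psi_i$ be the probe attached to the difference $\chi_i$. Taking $f=M\varphi_i+\chi_i$ gives

$$\delta<1/4,\qquad \langle\psi_i,\chi_i\rangle>3s/4,\qquad \varkappa\varepsilon\|\psi_i\|_2<s/8 .$$

The test that rejects when $\max_iY(\psi_i)>s/2$ then has both error probabilities at most $\delta$. This is a contradiction.

For the second claim, let $\sigma=\lambda_2\varepsilon$ and $r\ge r_0:=2se^{-w^2/(4\sigma^2)}$. In a $(2,\sigma,r)$-cluster with center $j$, every other member has $b_i<\|f_i-f_j\|/2$.

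Every difference $g$ is a step function on a partition that does not depend on $M$. Using a norming step function in (7) gives $d_\tau(g)\ge\|g\|-c_N\tau$, with $c_N$ independent of $M$. If $f_i$ and $f_j$ belong to different pairs, then $Ms\le\|f_i-f_j\|\le(2M+2)s$ and $\tau_i=O(\sqrt{\ln M})$, uniformly in $r\ge r_0$. Hence $b_i\ge\|f_i-f_j\|/2$ for large $M$.

The cluster must therefore be a single pair. Then $\tau_i\le w/2$, and (7) with $\psi=s\chi/w^2$, where $\chi=f_i-f_j$, gives $b_i\ge s(1-\tau_i/w)\ge s/2$. This is impossible too, so $\Gamma_2(\sigma)\le r_0$. Finally,

$$\frac{w^2}{4\sigma^2}=\frac{\ln(N/8)}{64\sqrt{\log_2N}}\ge c\sqrt{\ln N}.\qquad∎$$

### 5.7. Proofs of Theorem 6 and Corollary 3

**Proof of Theorem 6.** Let $g$ be the difference of two members of $K$, so that $g/2\in K$. In (6) we may clip $v$ pointwise to the interval between $0$ and $g$, since this increases neither $|v|$ nor $|g-v|$. After clipping, $v/2\in K$. Hence $Q_\tau(g)\le2\omega(\tau/2)$. We also have $\omega(cx)\le c\,\omega(x)$ for $c\ge1$. The remainder in (12) is therefore at most $3\sqrt2\,\omega(\varepsilon\sqrt{\ln N})$.

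For the lower bound, take a nonzero $v\in K$ with $\|v\|_2\le\varepsilon\sqrt{\ln N}$. If $p<\infty$, let $\nu$ be the probability measure with density proportional to $|v|^p$. If $p=\infty$, let $\nu$ be uniform on $\{|v|\ge\|v\|_\infty/2\}$. Since $\nu$ has no atoms, there are functions $\zeta_1,\dots,\zeta_N$ with values $\pm1$ that are independent symmetric signs under $\nu$.

The functions $f_i=\zeta_iv/2$ belong to $K$, and for $i\ne l$,

$$\|f_i-f_l\|\ge\|v\|/2,\qquad\|f_i-f_l\|_2\le\varepsilon\sqrt{\ln N}.$$

For every $r<\|v\|/2$ and every $a$, they form an $(a,\varepsilon,r)$-cluster in which all $b_i$ vanish. Theorem 3 gives $r^*\ge\|v\|/32$. Take the supremum over $v$. ∎

**Proof of Corollary 3.** By Theorem 3, the left side does not exceed the right side.

Conversely, suppose that $\Gamma_a(\mathcal F;\varepsilon)=O(\varepsilon^\alpha)$ with $\alpha>0$. Let $\mathcal F_\varepsilon\subset\mathcal F$ be an $\varepsilon^\alpha$-net with $\ln|\mathcal F_\varepsilon|=O(\varepsilon^{-\alpha\beta})$. If it has one member, select that member. Otherwise fix $k>\alpha\beta/2$. Then $\lambda_k\varepsilon=O(\varepsilon^{1-\alpha\beta/(2k)})$, and

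$$\Gamma_a(\mathcal F_\varepsilon;\lambda_k\varepsilon)\le\Gamma_a(\mathcal F;\lambda_k\varepsilon)=O\big(\varepsilon^{\alpha(1-\alpha\beta/(2k))}\big).$$

Passing from $\mathcal F$ to $\mathcal F_\varepsilon$ increases $\rho(f)$ by at most $\varepsilon^\alpha$. Theorem 2, applied to $\mathcal F_\varepsilon$, gives

$$r^*\big(\mathcal F;(2a+1)^k,\varepsilon\big)=O\big(\varepsilon^{\alpha(1-\alpha\beta/(2k))}\big).$$

Since $k$ can be arbitrarily large, the left side is at least $\alpha$. ∎
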